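# When Do Changing Friendships Amplify a Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tax on smoking changes who smokes, and it also changes who is friends with whom. This paper compares the long-run effect of the tax with and without the second response in the logit game of links and behaviors of Badev (2021), allowing arbitrary payoffs from the network itself. Integrated over the tax path, the response of the network never weakens the policy. The main results determine the size of this amplification when average degree is bounded and local and aggregate peer effects are nonnegative, of any strength.

(a) On every fixed network of $n$ players, the log partition function per player is determined, up to $O(1/r+(\log n)/n)$, by the frequencies of radius-$r$ neighborhoods, recorded with payoffs but without behaviors. In particular, the free energy of the ferromagnetic Ising model with fields of arbitrary signs is a local quantity on all sparse graphs.

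(b) The amplification can be computed from these frequencies along the tax path. It vanishes in large populations if the tax leaves them unchanged.

(c) If players of finitely many payoff types face steep costs for missing a target number of friends of each type, the amplification in large populations is arbitrarily small, even when smokers sort strongly with smokers.

Neither sign condition can be dropped from (a) or (b).

## 1 Introduction

A student who quits smoking after a price increase may take her friends along, or she may replace them. A policy evaluation that holds the friendship network fixed allows for the first possibility only. What does it miss?

Badev (2021) poses this question in a game where players choose both behaviors and links, and he describes two opposing forces. Quitting is easier for someone who can leave her smoking friends. On the other hand, a quitter who must keep those friends puts pressure on them. He regards the balance as an empirical matter, and his simulations favor the first force.

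This paper studies the balance theoretically. The obstacle is the fixed-network counterfactual. It is an Ising model on a graph that was formed jointly with the behaviors. The graph may contain triangles, hubs and clusters of smokers. The intrinsic incentives point in different directions for different players, and peer effects may be strong enough to sustain several equilibria. In such a model one would expect the global layout of the network to matter.

The central theorem shows that, under complementarities, the layout does not matter for the long-run aggregate response. It is enough to know how often each local neighborhood occurs.

### 1.1 Conclusions from the analysis

First, the sign of the comparison is fixed once effects are cumulated over the tax path. The area between the two response curves is a relative entropy between the distributions of the network before and after the tax (proposition 1). This observation is elementary and holds for all payoffs. At a given tax level the ranking can be reversed.

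Second, let $\theta\ge0$ be the local peer effect and $\bar d$ the average degree. Without aggregate externalities, the log partition function per player on any network is within

$$\theta\bar d/r$$

of the average of one function of radius-$r$ neighborhoods (theorem 1). There is no restriction on cycles, maximum degree, individual payoffs or the size of $\theta$. A nonnegative aggregate externality adds a one-dimensional maximization and an error of order $(\log n)/n$.

Third, under the same sign conditions, neighborhood frequencies are sufficient statistics for the amplification in large sparse networks (theorem 2). Given these frequencies and the payoffs from behaviors, no model of link formation is needed.

Finally, the sorting of smokers with smokers does not by itself amplify a policy. When players keep nearly fixed numbers of friends of each type, the two forces above nearly cancel, for taxes of every size (theorem 3).

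All of these results compare stationary distributions. They do not address the time needed to reach them.

### 1.2 Related literature

That more freedom to adjust produces a larger response is the Le Chatelier principle of Samuelson (1947). Its global versions (Milgrom and Roberts, 1996; Dekel, Quah and Sinander, 2022) use complementarity among all choice variables. This fails here, because a link to a smoker encourages smoking while a link to a nonsmoker discourages it. Carrell, Sacerdote and West (2013) document the importance of friendship responses for policy. Jackson (2019) and Sadler and Golub (2021) study such responses in other models.

In statistical physics, the two counterfactuals resemble the annealed and quenched versions of a model, and proposition 1 is a form of the usual inequality between them. Can (2019) shows that the two free energies agree for the homogeneous Ising ferromagnet on random regular graphs. This is the closest precedent for theorem 3.

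The closest precedent for theorem 1 is Dembo and Montanari (2010). They determine the limiting free energy of the ferromagnet at every temperature, for locally tree-like graphs and a field of one sign. On general bounded-degree graphs, locality is known for weak interactions (Borgs, Chayes, Kahn and Lovász, 2013) and in zero-free regions (Regts, 2018). For fields of both signs, Ruozzi (2012) proves that the Bethe approximation is a lower bound. At zero temperature the problem is a minimum cut, for which Csóka (2010) gives a local approximation. I know of no earlier locality theorem covering arbitrary fields, temperatures and sparse graphs together.

The proof combines known tools:

- the equivalence of sequential and simultaneous logit choice (Rust, 1987; Fosgerau, Frejinger and Karlström, 2013);
- a random ordering of the vertices, as in Austin and Podder (2018);
- threshold rounding of submodular functions (Lovász, 1983);
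- iteration on policies that do not anticipate future shocks (Rockafellar and Wets, 1991);
- the extragradient method (Korpelevich, 1976; Nemirovski, 2004).

## 2 A taxed game of links and behaviors

### 2.1 Players and payoffs

Each player $i\in\{1,\dots,n\}$ has a behavior $a_i\in\{0,1\}$, where $1$ stands for smoking. Friendships form a simple undirected graph $g$ with degrees $d_i$ and average degree $\bar d(g)$. Write $A=\sum_i a_i$.

At tax $t\in\mathbb R$, the game has potential $U_t(a,g)+W(g)$, where

$$
U_t(a,g)=\sum_i(v_i-t)a_i+\frac{\phi}{n}\sum_{i<j}a_ia_j+\sum_{i<j}g_{ij}\big[\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big].
$$

The intrinsic payoffs $v_i$ are arbitrary. So is $W$, which collects everything that depends on the network alone. In Badev's specification,

$$
W(g)=\sum_{i<j}w_{ij}g_{ij}+\sum_{i<j<l}q_{ijl}\,g_{ij}g_{jl}g_{li}-\frac\psi2\sum_i d_i(d_i+1).
$$

Long-run play is described by

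$$\pi_t(a,g)\propto \exp\{U_t(a,g)+W(g)\}.$$

For finite $W$, this is the stationary distribution of the $k$-player consensual dynamic with standard Gumbel shocks, for every $k$ (Badev, 2021, theorem 1). Some networks, but not all, may be excluded by setting $W=-\infty$. Let $\mu_t$ be the distribution of $g$ under $\pi_t$.

Set

$$\theta=\phi_S+\phi_N,\qquad \kappa=|\phi_S|+|\phi_N|.$$

When a friend takes up smoking, the friendship adds $\theta$ to a player's log odds of smoking.

**Assumption 1.** *$\theta\ge0$ and $\phi\ge0$.*

Badev's estimates have these signs.

### 2.2 Two counterfactuals

The smoking rate when friendships adjust, and the smoking rate when the pre-tax network is held fixed, are

$$
D(t)=\frac1nE_{\pi_t}A,\qquad D^{\rm fix}(t)=\frac1n\sum_g\mu_0(g)\,E_{\pi_t}[A\mid g].
$$

They agree at $t=0$. Define the *amplification* as

$$\Gamma(t)=\int_0^t\big(D^{\rm fix}(s)-D(s)\big)\,ds .$$

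**Proposition 1.** *For any payoffs:*

1. *$\Gamma(t)=\frac1n\mathrm{KL}(\mu_0\,\|\,\mu_t)\ge0$, where $\mathrm{KL}$ is relative entropy.*

2. *For every $\eta>0$,*
$$D^{\rm fix}(t+\eta)-\frac{\Gamma(t+\eta)}\eta\le D(t)\le D^{\rm fix}(t-\eta)+\frac{\Gamma(t-\eta)}\eta .$$

3. *Let $\chi(g)\in[0,1]$ be any network statistic, and let a superscript $s$ refer to the game with $W+sn\chi$ in place of $W$. For every bounded interval $I$,*
$$\int_I\Gamma^s(t)\,ds\ge\frac18\Big(\int_I\big|E_{\mu_0^s}\chi-E_{\mu_t^s}\chi\big|\,ds\Big)^2 .$$

By part 2, if $\Gamma$ is uniformly small, the two curves are close up to a small shift in the tax. The shift allows for tipping points. By part 3, a visible change in the network forces amplification, on average over a perturbation of link payoffs. All proofs are in appendix A.

### 2.3 An example

The inequality in part 1 need not hold before integration. Let $n=2$, $v_1=v_2=v>0$, $\phi=0$, $\phi_S=\phi_N>0$ and $W=0$. The odds of a link are $1+(e^{\phi_S}-1)p_t$, where $p_t$ is the probability that two unlinked players behave alike.

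Since $p_0=p_{2v}>p_v=1/2$, proposition 1 gives $\Gamma(v)>0=\Gamma(2v)$. Hence $D^{\rm fix}(t)<D(t)$ for some $t\in(v,2v)$. At such a tax the policy works better on the fixed network.

## 3 Neighborhoods. A sufficient statistic

### 3.1 The census of a network

The *$r$-neighborhood* of $i$ is the subgraph induced by the players within distance $r$ of $i$. It is rooted at $i$, and each of its players $j$ is marked with $v_j$. Names and behaviors are not recorded. For a neighborhood $B$, let $d(B)$ and $v(B)$ be the degree and the mark of the root.

The *census* $c_r(B;g)$ is the share of players whose $r$-neighborhood is $B$. Two networks on the same population are compared by

$$\delta_r(g,g')=\sum_B d(B)\,\big|c_r(B;g)-c_r(B;g')\big| .$$

Networks with no link in common can be at distance zero.

### 3.2 Locality of the fixed-network counterfactual

Let

$$Z_t(g)=\sum_a e^{U_t(a,g)},\qquad F(g,t)=\frac1n\log Z_t(g).$$

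The function $F(g,\cdot)$ is convex, and $-\partial_tF(g,t)$ is the smoking rate on the fixed network $g$. Put $e_n=0$ if $\phi=0$, and $e_n=(\phi/2+\log(n+1))/n$ otherwise.

**Theorem 1.** [Locality] *Suppose assumption 1 holds and $r\ge2$. There is a function $f_r(B,t)$, whose definition depends only on $r,\phi_S,\phi_N$, such that*

$$\big|f_r(B,t)-\log(1+e^{v(B)-t})\big|\le2\kappa\,d(B),\tag{1}$$

*and such that*

$$F_r(g,t)=\sup_{0\le\xi\le1}\Big\{\sum_Bc_r(B;g)f_r(B,t-\phi\xi)-\frac{\phi\xi^2}2\Big\}-\frac{\phi}{2n}$$

*satisfies, for every population, network and tax,*

$$0\le F(g,t)-F_r(g,t)\le\frac{\theta\bar d(g)}r+e_n.\tag{2}$$

*In particular, for any two networks on the same population,*

$$F(g,t)-F(g',t)\le\frac{\theta\bar d(g)}r+2\kappa\,\delta_r(g,g')+e_n.\tag{3}$$

In Ising terms, the field at $i$ is proportional to $v_i-t+(\phi_S-\phi_N)d_i/2$. When $\phi_S\ne\phi_N$, its sign can vary with degree even among identical players. Fields of both signs are therefore inherent in the application.

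The proof does not use decay of correlations. It writes $\log Z_t(g)$ as the value of a planner who meets the players in random order, observes each preference shock on arrival, and fixes that player's behavior immediately. Allowing fractional behaviors leaves the value unchanged, and $\theta\ge0$ makes the fractional problem concave. A gradient method then solves it approximately, and each step passes information across one link only.

**Corollary 1.** *Fix $\phi,\phi_S,\phi_N$ satisfying assumption 1, and let the $v_i$ lie in a fixed finite set. Let $g_n$ be networks on $n\to\infty$ players. Suppose that for every $r$ their censuses converge to a probability distribution $c_r$, and that $\bar d(g_n)\to\sum_Bd(B)c_r(B)<\infty$.*

*Then $F(g_n,t)$ converges for every $t$, and the smoking rate on $g_n$ converges for all but countably many $t$. The limits depend on the networks only through $(c_r)_r$.*

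### 3.3 The size of the amplification

Theorem 1 holds for every network, so it applies to networks that were formed jointly with behaviors. Define

$$\Delta_r(t)=\min E\,\delta_r(g,g'),$$

where the minimum is over couplings of $g\sim\mu_0$ and $g'\sim\mu_t$. For an integer $m\ge1$, put $t_\ell=\ell t/m$ and

$$\Gamma_{r,m}(t)=\sum_{\ell=0}^{m-1}\big(E_{\mu_0}-E_{\mu_{t_\ell}}\big)\big[F_r(g,t_\ell)-F_r(g,t_{\ell+1})\big].$$

This expression involves $W$ only through the distribution of the census at $m$ tax levels.

**Theorem 2.** [Amplification is local] *Suppose assumption 1 holds, $W$ is arbitrary and $r\ge2$. Let $d^*$ bound $E_{\mu_s}\bar d$ for $s$ between $0$ and $t$, and set $\rho=\theta d^*/r+e_n$. Then:*

1. *$|\Gamma(t)-\Gamma_{r,m}(t)|\le |t|/m+2m\rho$ for every $m\ge1$.*
2. *$0\le\Gamma(t)\le4\kappa\,\Delta_r(t)+2\rho$.*

*In particular, let $n\to\infty$ with $\phi,\phi_S,\phi_N,d^*$ fixed. If $\Delta_r(t)\to0$ for every $r$, then $\Gamma(t)\to0$.*

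With $m$ chosen optimally, the error in part 1 is $O(\sqrt{|t|\rho}+\rho)$. Part 2 places no limit on how many friendships are replaced. Only their net effect on the census enters.

For a converse, take $\chi$ in proposition 1 to be the share of players whose neighborhood belongs to a given class. A change in this share forces amplification, in the averaged sense stated there.

## 4 Sorting without amplification

### 4.1 Friendship budgets

Divide the population into a fixed number of groups $u$, with sizes $n_u\ge\alpha n$ for a fixed $\alpha>0$. Let $v_i$ depend only on the group $u(i)$. A member of group $u$ would like to have $b_{uu'}$ friends in group $u'$. These *budgets* are fixed nonnegative integers. They are feasible, in that $n_ub_{uu'}=n_{u'}b_{u'u}$ and $n_ub_{uu}$ is even.

Let $d_{iu}$ be the number of friends of $i$ in group $u$, and let

$$W(g)=\sum_{i<j}g_{ij}(w_{ij}-\log n)-\frac\psi2\sum_{i,u}\big(d_{iu}-b_{u(i)u}\big)^2,\qquad |w_{ij}|\le\bar w.\tag{4}$$

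With one group, this is Badev's specification with $q=0$ and a shifted intercept for links. Players remain free to choose friends by smoking status.

**Theorem 3.** [Neutrality of sorting] *Suppose assumption 1 holds and $W$ is given by (4). Let $n\to\infty$ with the group payoffs, $\phi,\phi_S,\phi_N,\psi$ and $\bar w$ fixed.*

1. *There is a constant $C$, independent of $\psi$ and of the $v_i$, such that for $\psi\ge2$,*
$$\limsup_{n\to\infty}\ \sup_{t\in\mathbb R}\Gamma(t)\le\frac C{\log\psi}.$$

2. *Suppose there is one group, its budget is positive, $w_{ij}$ is constant and $\psi$ is large enough. Let $N_{xy}$ count ordered pairs of friends with behaviors $(x,y)$. At every fixed tax,*
$$\frac{E[N_{11}N_{00}]}{E[N_{10}N_{01}]}\longrightarrow e^\theta .$$

The ratio in part 2 equals one under random mixing. Taking $\theta$ large and then $\psi$ large gives arbitrarily strong sorting together with arbitrarily small amplification. Observed sorting is therefore not enough to conclude that a fixed-network evaluation is biased.

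### 4.2 Discussion

The next result shows that the error term in theorem 1 cannot be improved uniformly in $\theta$, except by a constant factor. It also shows that both parts of assumption 1 are needed.

**Proposition 2.**

1. *For every $r\ge2$ and $\theta\ge4\log(4r+2)$, there is a population with $\phi=0$ and two networks of maximum degree two with equal $r$-censuses, such that*
$$F(g,0)-F(g',0)\ge\frac{\theta}{10(r+1)}.$$

2. *There are a degree $d$, a tax $t$, and payoffs with identical players and $\theta<0=\phi$, with the following property. For any $r$, let $W=0$ on $d$-regular networks with no cycle of length at most $2r+1$, and $W=-\infty$ elsewhere. Then $\Delta_r(t)=0$, but $\liminf\Gamma(t)\ge1/2$ along even $n$. The same holds for some payoffs with $\phi<0<\theta$.*

In part 2, the pre-tax network divides the players into two camps that no neighborhood reveals. Holding the network fixed preserves this division. Under assumption 1, no division that the census fails to reveal can affect the aggregate response.

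## 5 Concluding remarks

Cumulated over the tax path, the adjustment of friendships never weakens a tax in this game. Under complementarities, and in large sparse networks, the gain is accounted for by changes in local structure: how many friends players have, which payoff types they befriend, and so on outward. This suggests measuring those changes directly when evaluating a policy.

The bounds are informative for large populations and radii, and they need not be numerically tight for a single school. Two questions remain open: the comparison at finite horizons, where the meeting size $k$ matters, and the comparison in games without a potential.

## A Proofs

### Proof of proposition 1

Let $\mathcal Z_t=\sum_ge^{W(g)}Z_t(g)$, so that $\mu_t(g)=e^{W(g)}Z_t(g)/\mathcal Z_t$. Then

$$\frac1n\mathrm{KL}(\mu_s\|\mu_t)=E_{\mu_s}[F(g,s)-F(g,t)]-\frac1n\log\frac{\mathcal Z_s}{\mathcal Z_t}.\tag{5}$$

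For $s=0$, the two terms on the right are $\int_0^tD^{\rm fix}$ and $\int_0^tD$. This proves part 1.

Both $D$ and $D^{\rm fix}$ are nonincreasing, since log partition functions are convex in $t$. Therefore

$$\eta\big(D^{\rm fix}(t+\eta)-D(t)\big)\le\Gamma(t+\eta)-\Gamma(t),$$

$$\eta\big(D^{\rm fix}(t-\eta)-D(t)\big)\ge\Gamma(t)-\Gamma(t-\eta).$$

Part 2 follows from $\Gamma(t)\ge0$.

For part 3, the function $p(s)=E_{\mu_t^s}\chi$ is nondecreasing with values in $[0,1]$, and $\log E_{\mu^s_t}e^{\lambda n\chi}=n\int_s^{s+\lambda}p$. Apply the inequality $\mathrm{KL}(\mu\|\nu)\ge E_\mu X-\log E_\nu e^X$ with $X=\pm\eta n\chi$. It gives

$$\big|E_{\mu_0^s}\chi-p(s)\big|\le\frac{\Gamma^s(t)}\eta+p(s+\eta)-p(s-\eta).$$

The integral of $p(s+\eta)-p(s-\eta)$ over $\mathbb R$ is at most $2\eta$. Integrate over $I$ and minimize over $\eta>0$. ∎

### Proof of theorem 1

Suppose until step 5 that $\phi=0$. Put

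$$J=\theta/2,\qquad h_i=v_i-t+(\phi_S-\phi_N)d_i/2.$$

Checking the three possible behavior pairs on a link gives

$$U_t(a,g)=\sum_i\frac{\phi_Nd_i}2+\Phi(a),\qquad \Phi(x)=\sum_ih_ix_i-J\sum_{\{i,j\}\in g}|x_i-x_j| .$$

Let $Z=\sum_ae^{\Phi(a)}$. If $J=0$ or $d_i=0$, player $i$ contributes exactly $\phi_Nd_i/2+\log(1+e^{h_i})$ to $\log Z_t(g)$, and this defines $f_r$. So assume $J>0$ and $d_i\ge1$ for all $i$.

**Step 1. A sequential problem.** Give each player a uniform arrival time $T_i\in[0,1]$ and a standard logistic shock $\varepsilon_i$, all independent. Let $\mathcal G_i$ be the $\sigma$-field generated by all arrival times and by the variables $\varepsilon_j\mathbf 1\{T_j\le T_i\}$.

A *policy* is a vector $x$ of $[0,1]$-valued random variables such that each $x_i$ is $\mathcal G_i$-measurable. Its value is

$$V(x)=E\Big[\Phi(x)+\sum_i\varepsilon_ix_i\Big].$$

I claim that

$$\log Z=\max_xV(x).\tag{6}$$

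First consider $\{0,1\}$-valued policies. Condition on the arrival times and number the players in order of arrival. Define

$$Q_j(a_1,\dots,a_j)=\log\sum_{a_{j+1},\dots,a_n}e^{\Phi(a)}.$$

For real $y,y'$ we have $E\max(y,y'+\varepsilon_j)=\log(e^y+e^{y'})$. Hence every binary policy satisfies

$$E\big[Q_j(a_1,\dots,a_j)+\varepsilon_ja_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}\big]\le Q_{j-1}(a_1,\dots,a_{j-1}).$$

Equality holds when $a_j$ maximizes the expression inside the expectation. Since $Q_0=\log Z$ and $Q_n=\Phi$, summing over $j$ proves (6) for binary policies.

For a general policy $x$ and $\lambda\in(0,1)$, the variables $a_i^\lambda=\mathbf 1\{x_i>\lambda\}$ form a binary policy. Moreover,

$$x_i=\int_0^1a_i^\lambda\,d\lambda,\qquad|x_i-x_j|=\int_0^1|a_i^\lambda-a_j^\lambda|\,d\lambda .$$

Thus $V(x)=\int_0^1V(a^\lambda)\,d\lambda\le\log Z$, which proves (6).

**Step 2. An approximately optimal policy.** Below, $\sum_{(i,j)}$ runs over ordered pairs of friends. Let $\mathcal H$ be the Hilbert space of $z=(x,y)$, where $x_i\in L^2(\mathcal G_i)$ for each player and $y_{ij}=-y_{ji}\in L^2$ for each link. Its norm is

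$$\|z\|^2=E\Big[\sum_id_ix_i^2+\sum_{(i,j)}y_{ij}^2\Big].$$

Let $\mathcal C\subset\mathcal H$ be the closed convex set where $0\le x_i\le1$ and $|y_{ij}|\le1$. The projection $\Pi$ onto $\mathcal C$ clips each coordinate to its interval.

Define

$$L(x,y)=E\Big[\sum_i(h_i+\varepsilon_i)x_i-J\sum_{(i,j)}y_{ij}x_i\Big].$$

The last sum equals $\sum_{\{i,j\}\in g}y_{ij}(x_i-x_j)$. Because $J>0$, we have $V(x)=\min_{|y|\le1}L(x,y)$, with the minimum attained at $y_{ij}=\operatorname{sign}(x_i-x_j)$.

Define an affine map $M:\mathcal H\to\mathcal H$ by

$$M_i(z)=\frac1{d_i}E\Big[\sum_{j:\,g_{ij}=1}y_{ij}\,\Big|\,\mathcal G_i\Big]-\frac{h_i+\varepsilon_i}{Jd_i},\qquad M_{ij}(z)=\frac{x_j-x_i}2.$$

Direct substitution gives, for $z'=(x',y')\in\mathcal H$,

$$J\langle M(z),z-z'\rangle=L(x',y)-L(x,y').\tag{7}$$

The map $M$ is $1$-Lipschitz. Indeed, by Jensen's inequality and Cauchy–Schwarz, its linear part satisfies

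$$\sum_i\frac1{d_i}E\Big(E\Big[\sum_jy_{ij}\,\Big|\,\mathcal G_i\Big]\Big)^2\le E\sum_{(i,j)}y_{ij}^2,\qquad\sum_{(i,j)}\frac{(x_i-x_j)^2}4\le\sum_id_ix_i^2.$$

Start from the point $z^0$ with $x_i=1/2$ and $y_{ij}=0$, and iterate

$$\hat z^s=\Pi\big(z^s-M(z^s)\big),\qquad z^{s+1}=\Pi\big(z^s-M(\hat z^s)\big).\tag{8}$$

For any $z'\in\mathcal C$, the two projection inequalities and the Lipschitz bound give

$$
\begin{aligned}
2\langle M(\hat z^s),z^{s+1}-z'\rangle&\le\|z^s-z'\|^2-\|z^{s+1}-z'\|^2-\|z^s-z^{s+1}\|^2,\\
2\langle M(z^s),\hat z^s-z^{s+1}\rangle&\le\|z^s-z^{s+1}\|^2-\|\hat z^s-z^{s+1}\|^2-\|z^s-\hat z^s\|^2,\\
2\langle M(\hat z^s)-M(z^s),\hat z^s-z^{s+1}\rangle&\le\|\hat z^s-z^s\|^2+\|\hat z^s-z^{s+1}\|^2 .
\end{aligned}
$$

Their sum is

$$2\langle M(\hat z^s),\hat z^s-z'\rangle\le\|z^s-z'\|^2-\|z^{s+1}-z'\|^2.$$

Let $R=\lfloor r/2\rfloor\ge r/3$, and let $(\bar x,\bar y)\in\mathcal C$ be the average of $\hat z^0,\dots,\hat z^{R-1}$. Sum over $s$, and use (7) and the fact that $L$ is affine in each argument. Since $\|z^0-z'\|^2\le\frac54\sum_id_i$,

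$$L(x',\bar y)-L(\bar x,y')\le\frac{5J}{8R}\sum_id_i\le\frac\theta r\sum_id_i .$$

Take $x'$ optimal in (6) and $y'_{ij}=\operatorname{sign}(\bar x_i-\bar x_j)$. Then $L(x',\bar y)\ge\log Z$ and $L(\bar x,y')=V(\bar x)$. Consequently,

$$0\le\log Z-V(\bar x)\le\frac\theta r\sum_id_i.\tag{9}$$

**Step 3. The policy is local.** Count each projection in (8) as one update. After $\ell$ updates, $x_i$ and the $y_{ij}$ are functions of the $\ell$-neighborhood of $i$ and of the times and shocks in it. These functions do not use the players' names.

This follows by induction. An update at $i$ uses $h_i$, $d_i$, $\varepsilon_i$ and earlier coordinates at $i$ and at her friends. Conditioning on $\mathcal G_i$ integrates out the shocks of those players in the neighborhood who arrive after $i$. By independence, it introduces no other variables.

The policy $\bar x$ uses $2R-1\le r-1$ updates. Hence the number

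$$\frac{\phi_Nd_i}2+E\Big[(h_i+\varepsilon_i)\bar x_i-\frac J2\sum_{j:\,g_{ij}=1}|\bar x_i-\bar x_j|\Big]\tag{10}$$

depends only on $t$ and the $r$-neighborhood $B$ of $i$. Call it $f_r(B,t)$. The sum of (10) over players is $\sum_i\phi_Nd_i/2+V(\bar x)$. So (9) proves (2) for $\phi=0$.

**Step 4. The bound on $f_r$.** By (8), every $\hat x_i^s$ equals $1$ when $h_i+\varepsilon_i\ge2Jd_i$, and equals $0$ when $h_i+\varepsilon_i\le-2Jd_i$. Therefore

$$0\le(h_i+\varepsilon_i)^+-(h_i+\varepsilon_i)\bar x_i\le2Jd_i.$$

The expectation in (10) is thus within $\frac54\theta d_i$ of $E(h_i+\varepsilon_i)^+=\log(1+e^{h_i})$. In addition,

$$\phi_Nd_i/2+\log(1+e^{h_i})-\log(1+e^{v_i-t})$$

lies between $\phi_Nd_i/2$ and $\phi_Sd_i/2$. These two facts give (1).

**Step 5. The aggregate externality.** Let $\phi>0$, and let $F^0$ denote $F$ with $\phi$ set to zero. For every $\xi\in[0,1]$,

$$\frac{\phi A(A-1)}{2n}\ge\phi\xi A-\frac{\phi n\xi^2}2-\frac\phi2 .$$

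For $\xi=A/n$, the left side is at most $\phi\xi A-\phi n\xi^2/2$. Since $A$ takes $n+1$ values,

$$-\frac\phi{2n}\le F(g,t)-\sup_{0\le\xi\le1}\Big\{F^0(g,t-\phi\xi)-\frac{\phi\xi^2}2\Big\}\le\frac{\log(n+1)}n .$$

The bound already proved for $F^0$ is uniform in the tax, so (2) follows.

Finally, the population average of $\log(1+e^{v_i-t+\phi\xi})$ does not depend on the network. Thus (1) gives $|F_r(g,t)-F_r(g',t)|\le2\kappa\,\delta_r(g,g')$. Together with (2), this proves (3). ∎

### Proof of corollary 1

By Scheffé's lemma,

$$\sum_B(1+d(B))\,|c_r(B;g_n)-c_r(B)|\to0.$$

By (1), the expression inside the supremum defining $F_r(g_n,t)$ then converges uniformly in $\xi$, to a limit determined by $c_r$. Apply (2) and let $r\to\infty$ to obtain the convergence of $F(g_n,t)$.

The limit is convex, so it is differentiable outside a countable set. Derivatives of convergent convex functions converge wherever the limit is differentiable. ∎

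### Proof of theorem 2

Let $\tilde\Gamma$ be the expression $\Gamma_{r,m}(t)$ with $F$ in place of $F_r$. Apply (5) to $(0,t)$ and to each pair $(t_\ell,t_{\ell+1})$. The terms in $\mathcal Z$ telescope, leaving

$$\Gamma(t)=\tilde\Gamma+\frac1n\sum_{\ell=0}^{m-1}\mathrm{KL}(\mu_{t_\ell}\|\mu_{t_{\ell+1}}).$$

Use proposition 1 with $t_\ell$ as the baseline. The two response curves start at $D(t_\ell)$ and are nonincreasing, so

$$0\le\frac1n\mathrm{KL}(\mu_{t_\ell}\|\mu_{t_{\ell+1}})\le\frac{|t|}m\,|D(t_\ell)-D(t_{\ell+1})| .$$

These bounds sum to at most $|t|/m$.

By (2), replacing $F$ with $F_r$ changes each difference $F(g,t_\ell)-F(g,t_{\ell+1})$ by at most $\theta\bar d(g)/r+e_n$. Hence $|\tilde\Gamma-\Gamma_{r,m}(t)|\le2m\rho$, which proves part 1.

For part 2, take an optimal coupling of $g\sim\mu_0$ and $g'\sim\mu_t$. By (5),

$$
\begin{aligned}
\Gamma(t)&\le\frac{\mathrm{KL}(\mu_0\|\mu_t)+\mathrm{KL}(\mu_t\|\mu_0)}n\\
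&=E[F(g,0)-F(g',0)]+E[F(g',t)-F(g,t)].
\end{aligned}
$$

Apply (3) to each term. ∎

### Proof of theorem 3

Constants $C$ do not depend on $n$, $t$, $r$, $\psi$ or the $v_i$. Let $b\ge1$ bound every player's total budget, and let $|g|$ be the number of links. Put

$$Y_i=\sum_u(d_{iu}-b_{u(i)u})^2,\qquad Y=\sum_iY_i.$$

Note that $d_i\le b+Y_i$.

**Few players miss their budgets.** For every network,

$$e^{-\kappa|g|}\le Z_t(g)/Z_t(\emptyset)\le e^{\kappa|g|}.$$

All networks with $Y=0$ have the same number $N\le bn/2$ of links. For large $n$ there are at least $n^Ne^{-Cn}$ of them. This follows from the enumeration of regular and biregular graphs with fixed degrees, applied to each pair of groups (Bender and Canfield, 1978; Békéssy, Békéssy and Komlós, 1972). Therefore

$$E_{\mu_t}e^{\psi Y/2}\le\frac{(1+e^{\bar w+\kappa}/n)^{n^2/2}}{e^{-Cn}e^{-(\bar w+\kappa)N}}\le e^{C'n}.$$

By Jensen's inequality, $EY\le Cn/\psi$. In particular, the expected average degree is at most $C$.

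**There are few short cycles.** Adding a link to any state raises the potential by at most $\bar w+\kappa+2\psi b-\log n$. So for every set $H$ of pairs,

$$\mu_t(H\subset g)\le(C_\psi/n)^{|H|},\qquad C_\psi=e^{\bar w+\kappa+2\psi b}.\tag{11}$$

Let $K$ be the number of players on cycles of length at most $2r+1$. By (11), $EK$ is bounded uniformly in $n$ and $t$, for fixed $r$ and $\psi$.

**The census barely changes.** Call a player *defective* if $Y_i>0$ or if she lies on such a cycle. Call her *affected* if she is within distance $r$ of a defective player. The $r$-neighborhood of an unaffected player is a tree determined by her group.

A shortest path from an affected player to the defective set passes, before its last vertex, only through players of degree at most $b$. Hence

$$\sum_{i\text{ affected}}(1+d_i)\le C^r\sum_{j\text{ defective}}(1+d_j)\le C^r(b+2)(Y+K).$$

Players who are unaffected in both $g$ and $g'$ cancel in $\delta_r(g,g')$. A player who is unaffected in one of the two networks has degree at most $b$ there. After enlarging $C$, it follows that $\Delta_r(t)\le C^r/\psi+o(1)$, uniformly in $t$. Theorem 2 now gives

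$$\limsup_n\sup_t\Gamma(t)\le C/r+C^r/\psi .$$

Choose $r=\max\{2,\lfloor c\log\psi\rfloor\}$ with $c>0$ small. This proves part 1.

**Sorting.** Consider quadruples $(i,j,i',j')$ with $a_i=a_j=1$ and $a_{i'}=a_{j'}=0$. The product $N_{11}N_{00}$ counts those with links $ij$ and $i'j'$. The product $N_{10}N_{01}$ counts those with links $ii'$ and $jj'$.

By (11), quadruples with a repeated player or a third link among the four contribute $O(n)$ to each expectation. On the remaining quadruples, exchanging one pair of links for the other is a bijection. It preserves all degrees, and hence $W$, and it changes the potential by $\theta$. Thus

$$E[N_{11}N_{00}]=e^\theta E[N_{10}N_{01}]+O(n).$$

For large $\psi$, the bound on $EY$ shows that the expected number of links between players who both meet their budget is of order $n$. Given the network and all other behaviors, the ends of such a link disagree with probability bounded below, at fixed $v$ and $t$. Since $N_{10}=N_{01}$, we get $E[N_{10}N_{01}]\ge(EN_{10})^2\ge c'n^2$ for some $c'>0$. Part 2 follows. ∎

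### Proof of proposition 2

**Part 1.** Let $\phi_S=\phi_N=\theta/2$. Each network consists of two paths with $\ell=2r+1$ links each. Interior players have $v_i=0$. Two end players have $v_i=\bar v$, and two have $v_i=-\bar v$. In $g$, ends of equal sign share a path. In $g'$, ends of opposite sign do. Every $r$-neighborhood contains exactly one end, so the censuses agree.

Let $\tau=\tanh(\theta/4)$, so that $1-\tau^\ell\le2\ell e^{-\theta/2}$. As $\bar v\to\infty$, the behaviors at the ends become fixed, and the transfer matrix of a path gives

$$F(g,0)-F(g',0)\to\frac1{\ell+1}\log\frac{1+\tau^\ell}{1-\tau^\ell}\ge\frac{\theta/2-\log(2\ell)}{2r+2}\ge\frac\theta{8(r+1)}.$$

A large finite $\bar v$ gives the claim.

**Part 2.** Let $\nu$ be uniform on the permitted networks. All their $r$-neighborhoods are the same tree, so $\Delta_r(t)=0$. Let $\mathrm{cut}(a,g)$ be the number of links between smokers and nonsmokers.

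Two standard facts about regular graphs are used, for fixed even $d$, fixed $r$ and even $n\to\infty$ (Wormald, 1999; McKay, Wormald and Wysocka, 2004).

(i) A uniform pairing of $d$ half-edges per vertex is simple and has no cycle of length at most $2r+1$ with probability bounded away from zero. The same holds for bipartite pairings. By counting pairings, the networks that are bipartite across a given bisection have $\nu$-probability at least $e^{-C_dn}$ for large $n$. So do the networks with no link across it. The constant $C_d$ does not depend on $r$.

(ii) For fixed $a$, the cut in a uniform pairing differs from $dA(n-A)/n$ by at least $dn/10$ with probability at most $2e^{-cdn}$, for large $n$ and an absolute $c>0$. This is Azuma's inequality for pairings.

Let $\mathcal E$ be the set of networks for which some $a$ has a deviation as in (ii). Fix $d$ large. A union bound over the $2^n$ profiles gives $\nu(\mathcal E)=O(e^{-n})$.

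Take $\phi_S=\phi_N=\theta/2$ and consider the two cases.

- *Case $\theta<0$, $\phi=0$, $v_i=0$.* Here $U_0=-\frac{|\theta|}2(dn/2-\mathrm{cut})$. Comparison with the bipartite networks in (i) gives
$$\pi_0(\mathrm{cut}<0.4dn)\le2^ne^{C_dn}e^{-|\theta|dn/20}.$$
This tends to zero when $|\theta|$ is large. Since $dA(n-A)/n\le dn/4$, we get $\mu_0(\mathcal E)\to1$.

- *Case $\theta>0$, $\phi=-\theta$, $v_i=\theta/2$.* Up to a term independent of the state and an $O(1)$ error,
$$U_0=-\tfrac\theta2\big[\mathrm{cut}+(A-n/2)^2/n\big].$$
Compare with the disconnected networks in (i). For large $\theta$, the bracket is at most $n/100$ with probability tending to one. On this event $dA(n-A)/n\ge0.24dn$, so again $\mu_0(\mathcal E)\to1$.

In both cases there is a constant $C$ such that every permitted network satisfies

$$1\le Z_t(g)\,e^{-\phi_Ndn/2}\le(1+e^{C-t})^n.$$

Fix $t$ so large that the right side is at most $e^{n/4}$. Then $\mu_t(\mathcal E)=O(e^{-3n/4})$, and

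$$n\Gamma(t)=\mathrm{KL}(\mu_0\|\mu_t)\ge\mu_0(\mathcal E)\log\frac1{\mu_t(\mathcal E)}-\log2\ge\Big(\frac34-o(1)\Big)n .$$

None of $d$, $\theta$ and $t$ depends on $r$. ∎
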